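\documentclass[11pt]{article}
\usepackage[a4paper,hmargin=2.3cm,vmargin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fM}{\mathfrak M}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
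\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Beyond the square root: a compound quantum multiple-access channel\\
whose codes exceed the capacity region by $n^\gamma$ for every $\gamma<3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of a compound quantum multiple-access channel (QMAC) with one classical and one
quantum sender describes codes whose error vanishes. We ask how far outside this region a code with
a small fixed error can lie. We give an explicit finite-dimensional memoryless compound QMAC with
four channel states whose capacity region is the polygon $R_1+R_2\le 10$, $R_2\le 8$. For every point
with $R_1+R_2=10$ and $0\le R_2<8$, every $\epsilon>0$, every $\gamma<3/4$ and all large blocklengths
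$n$, we construct codes which carry $nR_1+n^\gamma$ bits together with $nR_2+n^\gamma$ qubits at maximal
error at most $\epsilon$. In contrast, the excess is $O(\sqrt n)$ if $\epsilon<1/4$ and the quantum sender
only supplies a state which is separable across the channel uses. The main tool is a family of
quantum codes of length $N$ in which two anticommuting logical observables each control $N^\gamma$ bits
of the entropy of a letterwise measurement. The excess is sublinear in $n$, and the first-order
strong converse at small error remains open.
\end{abstract}

\section{Introduction}\label{sect:introduction}

A capacity region is defined in the limit of vanishing error, whereas an actual system tolerates some
small error $\epsilon>0$. The region is relevant to such a system because this tolerance is usually
worth very little. For a classical compound channel of capacity $C$, a code of blocklength $n$ with
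maximal error $\epsilon<1$ carries at most $nC+O(\sqrt n)$ bits \cite{wolfowitz60}. For a perfectly known
classical multiple-access channel, codes of fixed average error exceed $n$ times the capacity region
by at most $O(\sqrt n)$ bits \cite{kosut22}. The square root reflects the central limit theorem for the
noise. For perfectly known point-to-point quantum channels, strong converses have recently been proved
in full generality \cite{cheng26,beigi26}, and the blowing-up lemma of \cite{beigi26} passes from one
fixed error level to any other at a price of $O(\sqrt n\log n)$ qubits.

Boche, Jan{\ss}en and Saeedinaeeni \cite{bjs} determined the capacity region of the compound QMAC in which
a sender $A$ transmits classical messages and a sender $B$ transmits entanglement. They point out that
channel uncertainty can destroy the strong converse. The classical mechanism for this was described by
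Ahlswede and Wolfowitz \cite{ahlswede69}. One mixes several codes, each of which is good for only some of
the channel states. With $k$ states this needs an error of at least $1/k$. It is therefore natural to
expect that, for a finite compound channel and a sufficiently small error, the capacity region is again
accurate up to terms of order about $\sqrt n$.

We show that this expectation is wrong by a power of $n$. For one fixed compound QMAC with four states
and a single-letter capacity region, both senders can exceed boundary points of the region by $n^\gamma$,
for each $\gamma<3/4$ and at each positive error. Thus compound QMACs have no general converse with
a remainder of order $\sqrt n\,(\log n)^{O(1)}$.

The mechanism is the following. There are four measurements on $B$'s input, with outcomes
$Y_0,\dots,Y_3$, and in channel state $s$ the two senders together can convey at most about
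$10n+H(Y_s)-H(Y_{s+1})$ bits and qubits, indices being taken modulo $4$. The four entropy differences
add up to zero, which gives the capacity region. What matters at fixed error, however, is the
surprisal $-\log\Pr(Y_s)$ rather than its mean. Neighbouring measurements commute while opposite ones
do not, so the four surprisals need not have a joint distribution. We construct an input on which
\emph{each} of them exceeds the next one by $n^\gamma$, with probability close to one.

The difficulty lies in the size of the gap. The channel measures letter by letter, so noncommuting
observables have to be encoded in such a way that each of them controls many bits of the entropy of a
product measurement. The Shor code on $N$ qubits lets its two logical observables control order
$\sqrt N$ bits each. We obtain $N^\gamma$ by treating the two bases differently. In one basis we use
a Hankel matrix attached to a Reed--Solomon code. In the other we use only the distance of the code,
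through the high order of vanishing of a multilinear polynomial.

We do not claim that the exponent $3/4$ is optimal, and we do not decide whether an excess linear
in $n$ can occur at small error.

\paragraph{Outline}
Section \ref{sect:result} contains the definitions, the channel and the main result,
Theorem \ref{theorem:main}. In Section \ref{sect:switches} we construct the quantum codes described
above and state a cyclic ordering property of measurements in two bases. Theorem \ref{theorem:main} is
proved in Section \ref{sect:proofs}, first the coding part and then the converse statements.
Standard lemmas are collected in Appendix \ref{app:auxiliary}, and the ordering property is proved in
Appendix \ref{app:ordering}.

\paragraph{Related work}
The capacity region of the perfectly known QMAC with one classical and one quantum sender is due to
Yard, Hayden and Devetak \cite{yard08}, and its compound version to \cite{bjs}. Our
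Proposition \ref{prop:corner} is a quantitative instance of the successive decoding argument of these
papers. The second-order term for classical compound channels was studied in \cite{polyanskiy13}, and
the maximal-error strong converse for compound classical-quantum channels is in \cite{bjelakovic09}.
The general strong converses \cite{cheng26,beigi26} were preceded by \cite{kondra26} for degradable and
antidegradable channels. We know of no published example of the behaviour in Theorem \ref{theorem:main}.

That four quantum observables can be cyclically ordered with probability close to one is known. It is
the limiting violation of the inequality of \cite{cglmp02} in the form given by Zohren and Gill
\cite{zohren08,zohren10}. We need a version in which all qubits are measured in the computational or
the Hadamard basis, and obtain it from position and momentum measurements. Scale-invariant wave functions
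were used for phase-space Bell inequalities in \cite{auberson02}.

Our switches are span programs \cite{karchmer93} with many target vectors. The Reed--Solomon switch
uses the idea of packed secret sharing \cite{franklin92}. That long secrets can make arbitrary
predicates cheap is known from \cite{potechin17,applebaum18}. The rank estimate in
Lemma \ref{lemma:multiplicity} is a dimension count familiar from Hilbert--Kunz theory
\cite{monsky83,buchweitz97}. Power savings over a tensor product construction are also known for
sum-of-squares formulas \cite{hrubes24,ringcsp26}; we do not use them.

\section{Notation and conventions}\label{sect:notation}

Hilbert spaces are finite dimensional except in Appendix \ref{app:ordering}, and $\log$ has base $2$.
We write $\cS(\cH)$ for the states on $\cH$, $\pi$ for the maximally mixed state, and $\cC(\cH,\cK)$ and
$\cC^\downarrow(\cH,\cK)$ for the completely positive trace preserving and trace non-increasing maps.
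The von Neumann and Shannon entropies are $S$ and $H$. Mutual and coherent information are
$I(X;C)=S(X)+S(C)-S(XC)$ and $I_c(B\rangle C)=S(C)-S(BC)$. We put $[M]=\{1,\dots,M\}$.

The Hadamard gate is $\sH$. For $x\in\{0,1\}$, \emph{basis $x$} of a qubit is
$\{\sH^x\ket0,\sH^x\ket1\}$. For a nonempty set $\cZ\subset\bbF_2^N$ we write
$\ket{\cZ}=|\cZ|^{-1/2}\sum_{z\in\cZ}\ket z$. The dual of a linear code $\sC\subset\bbF_2^N$ is $\sC^\perp$.

\section{Basic definitions and main result}\label{sect:result}

\subsection{Compound QMAC}

A compound QMAC is a set $\fM\subset\cC(\cH_A\otimes\cH_B,\cH_C)$. One of its members acts on all $n$
channel uses, and a code has to work for each member.

\begin{definition}[ET code]
An \emph{$(n,M_1,M_2)$-ET code} $\cC$ consists of states $V(m)\in\cS(\cH_A^{\otimes n})$, an encoder
$\cE\in\cC(\bbC^{M_2},\cH_B^{\otimes n})$ and maps $\cD_m\in\cC^\downarrow(\cH_C^{\otimes n},\bbC^{M_2})$,
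$m\in[M_1]$, whose sum is trace preserving. With $\Phi$ maximally entangled on
$\bbC^{M_2}\otimes\bbC^{M_2}$, its performance on the message $m$ is
\[
 P(\cC,\cM^{\otimes n},m)=\bra\Phi\,
 \bigl[\id\otimes\cD_m\circ\cM^{\otimes n}\bigl(V(m)\otimes\cE(\cdot)\bigr)\bigr](\ket\Phi\!\bra\Phi)\,\ket\Phi .
\]
The average over $m$ is denoted by $P(\cC,\cM^{\otimes n})$.
\end{definition}

For $M_2=1$ the sender $B$ feeds a fixed state into the channel, and $P$ is the probability of
decoding $A$'s message correctly.

\begin{definition}[Capacity region]
$CQ(\fM)$ is the set of pairs $R_1,R_2\ge0$ such that for all $\epsilon,\delta>0$ and all large $n$
there is an $(n,M_1,M_2)$-ET code with $\log M_i\ge n(R_i-\delta)$ for $i=1,2$ and
$\inf_{\cM\in\fM}P(\cC,\cM^{\otimes n})\ge1-\epsilon$.
\end{definition}

\begin{fact}[\cite{bjs}]\label{fact:region}
$CQ(\fM)$ is convex, and
\[
 CQ(\fM)=\cl\ \bigcup_{l\ge1}\ \bigcup_{p,V,\Psi}\ \bigcap_{\cM\in\fM}
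 \bigl\{(R_1,R_2):\ 0\le lR_1\le I(X;C),\ \ 0\le lR_2\le I_c(B\rangle CX)\bigr\}.
\]
Here $p$ is a distribution on a finite alphabet, $V(x)\in\cS(\cH_A^{\otimes l})$, $\Psi$ is a pure state
on two copies of $\cH_B^{\otimes l}$, and the information quantities are those of
$\sum_xp(x)\ket x\!\bra x\otimes(\id\otimes\cM^{\otimes l})(V(x)\otimes\Psi)$.
\end{fact}

\subsection{The channel and the main result}

The space $\cH_B$ consists of ten qubits: two \emph{control qubits} $K_0,K_1$ and eight
\emph{data qubits} $D_{s,b}$, where $s\in\bbZ_4$ and $b\in\{0,1\}$. To $s=0,1,2,3$ we assign a control
qubit $j(s)$ and a basis $x(s)$ by
\[
 (j(s),x(s))\ =\ (0,0),\quad(1,0),\quad(0,1),\quad(1,1).
\]
Measurement $s$ reads the control qubit $j(s)$ in basis $x(s)$, and then reads the data qubit selected
by the outcome. Its outcome set is $\cY=\{0,1\}^2$, and its projections
\[
 \Pi^s_{(b,c)}=\bigl(\sH^{x(s)}\ket b\!\bra b\sH^{x(s)}\bigr)_{K_{j(s)}}\otimes\ket c\!\bra c_{D_{s,b}}
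\]
have rank $2^8$. Measurements $s$ and $s+1$ act on different qubits, so they commute. Define a
pinching and an isometry $\cH_B\to\bbC^{\cY}\otimes\cH_B$ by
\[
 \Delta_s(\rho)=\sum_{y\in\cY}\Pi^s_y\rho\,\Pi^s_y,\qquad J_s=\sum_{y\in\cY}\ket y\otimes\Pi^s_y .
\]
Let $\sigma_a$, $a\in\cA=\{0,1,2,3\}^{10}$, be the Pauli operators on $\cH_B$. With $\cH_A=\bbC^{\cA}$
and $\cH_C=\bbC^4\otimes\bbC^{\cY}\otimes\cH_B$, we set
\begin{equation}\label{eq:channel}
 \cM_s(\tau\otimes\rho)=\ket s\!\bra s\otimes\sum_{a\in\cA}\bra a\tau\ket a\
 (\one\otimes\sigma_a)\,J_s\,\Delta_{s+1}(\rho)\,J_s^\dagger\,(\one\otimes\sigma_a).
\end{equation}
Thus the outcome of measurement $s+1$ is lost to the environment, a coherent copy of the outcome of
measurement $s$ goes to the receiver, and $A$'s letter modulates $B$'s signal. The output reveals $s$ to the
receiver. Neither sender knows $s$.

\begin{theorem}\label{theorem:main}
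The compound QMAC $\fM=\{\cM_s\}_{s\in\bbZ_4}$ has the following properties.
\begin{enumerate}
\item $CQ(\fM)=\{(R_1,R_2):\ R_1\ge0,\ \ 0\le R_2\le8,\ \ R_1+R_2\le10\}$.
\item Let $R_1+R_2=10$ with $0\le R_2<8$, let $\epsilon>0$ and let $0<\gamma<3/4$. For each sufficiently
large $n$ there is an $(n,M_1,M_2)$-ET code $\cC$ with
\[
 \log M_1\ge nR_1+n^\gamma,\qquad \log M_2\ge nR_2+n^\gamma,\qquad
 \min_{s,m}P(\cC,\cM_s^{\otimes n},m)\ge1-\epsilon .
\]
\item For each $\epsilon<1/4$ there is a constant $c$ such that $\log M_1\le10n+c\sqrt n$ for every
$(n,M_1,1)$-ET code with $\min_sP(\cC,\cM_s^{\otimes n})\ge1-\epsilon$ in which $B$'s input is a mixture of
states that are products over the $n$ channel uses.
\end{enumerate}
\end{theorem}

\begin{remark}
The channel does not depend on $\epsilon$ or $\gamma$. The codes in the second claim use no shared
randomness and no shared entanglement, and $A$'s codewords are strings of classical letters. By the
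third claim, the excess at the point $(10,0)$, where $B$ need not transmit anything, is due to entanglement
between $B$'s channel uses.
\end{remark}

\section{Switches and cyclically ordered measurements}\label{sect:switches}

\subsection{Switches}

The measurement outcomes in our codes will be uniformly distributed on vector spaces over $\bbF_2$.
Their entropies are then dimensions, and we have to control these dimensions bit by bit.

\begin{definition}
A \emph{program} on $N$ bits with \emph{share size} $S$ is a finite-dimensional $\bbF_2$-vector space $V$
together with a subspace $W$ and subspaces $U_{i,b}$ of dimension at most $S$, for $i\in[N]$ and
$b\in\{0,1\}$. For $z\in\bbF_2^N$ put
\[
 W_z=W+\sum_{i=1}^NU_{i,z_i}.
\]
Let $\cZ_0,\cZ_1\subset\bbF_2^N$ be disjoint and nonempty. An \emph{$(S,g)$-switch} for $(\cZ_0,\cZ_1)$ is
a program with share size $S$ together with subspaces $T_0,T_1\subset V$ of dimension $g$,
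$T_0\cap T_1=0$, such that
\begin{enumerate}
\item $W_z\cap(T_0+T_1)=T_b$ for all $z\in\cZ_b$, and
\item $\dim W_z$ is the same for all $z\in\cZ_0\cup\cZ_1$.
\end{enumerate}
We call $g$ the \emph{width} and $g/S$ the \emph{gain} of the switch.
\end{definition}

The direct sum of $r$ copies of an $(S,g)$-switch is an $(rS,rg)$-switch. The width can be lowered by
passing to subspaces of $T_0$ and $T_1$. For $\beta\in\{0,1\}^k$ we write
$\cZ_\beta=\cZ_{\beta_1}\times\dots\times\cZ_{\beta_k}$.

\begin{lemma}[Substitution]\label{lemma:substitution}
Let $(V,W,U_{i,b})$ be a program on $k$ bits with share size at most $g$, and suppose that
$\cZ_0,\cZ_1\subset\bbF_2^N$ have a $(1,g)$-switch. Then there are a program $(\hat V,\hat W,\hat U_{i,b})$ on
$kN$ bits with share size $1$, with $V\subset\hat V$, and a constant $\kappa$ such that
\[
 \hat W_z\cap V=W_\beta,\qquad\dim\hat W_z=\dim W_\beta+\kappa\qquad(\beta\in\{0,1\}^k,\ z\in\cZ_\beta).
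\]
In particular, if the given program is a switch of width $G$ for $(\cZ'_0,\cZ'_1)$, the new one is a
$(1,G)$-switch for the two sets $\bigcup_{\beta\in\cZ'_b}\cZ_\beta$.
\end{lemma}

\begin{proof}
Take $k$ copies of the switch, marked by a superscript $i$, and put
$\hat V=V\oplus V^1\oplus\dots\oplus V^k$. Choose linear maps $\lambda_i:T^i_0\oplus T^i_1\to V$ with
$\lambda_i(T^i_b)=U_{i,b}$. Let $\hat W$ be the sum of $W$, all $W^i$, and all the spaces
$\{\lambda_i(t)+t:\ t\in T^i_0\oplus T^i_1\}$. The new shares are those of the $k$ copies.

Let $z=(z^1,\dots,z^k)\in\cZ_\beta$. An element of $\hat W_z$ has the form
$w+\sum_i(\lambda_i(t_i)+t_i+w_i)$ with $w\in W$ and $w_i\in W^i_{z^i}$. It lies in $V$ exactly when
$t_i=w_i$ for all $i$, which is possible exactly for $t_i\in T^i_{\beta_i}$. Hence
$\hat W_z\cap V=W_\beta$. The image of $\hat W_z$ in $\hat V/V$ is
$\bigoplus_i(W^i_{z^i}+T^i_0+T^i_1)$. Its dimension $\sum_i(\dim W^i_{z^i}+g)$ is constant.
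\end{proof}

\begin{lemma}[Switches from pencils]\label{lemma:pencil}
Let $T=T_0\oplus T_1$ with $\dim T_b=g$. Let $M_0,\dots,M_N$ be linear maps on $T$, where
$M_1,\dots,M_N$ have rank at most $S$. If $M(z)=M_0+\sum_iz_iM_i$ is the projection onto $T_b$ along
$T_{1-b}$ for all $z\in\cZ_b$, then $(\cZ_0,\cZ_1)$ has an $(S,g)$-switch.
\end{lemma}

\begin{proof}
Let $E_i$ be the image of $M_i$, and put $V=T\oplus E_1\oplus\dots\oplus E_N$ and
$W=\{(M_0v,M_1v,\dots,M_Nv):v\in T\}$. Let $U_{i,b}$ consist of the vectors with entry $y\in E_i$ in
the summand $E_i$, entry $by$ in $T$, and zeros elsewhere. Then $W_z$ projects onto
$E_1\oplus\dots\oplus E_N$, and $W_z\cap T$ is the image of $M(z)$.
\end{proof}

\subsection{Switches from multiplicities}

The next lemma is the main new ingredient. It provides a switch whose width is much larger than its
share size from a distance assumption alone.

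\begin{lemma}\label{lemma:multiplicity}
Let $N\ge2$, let $\sC\subset\bbF_2^N$ be a linear code, and suppose that all words of the coset
$w+\sC$ have weight at least $\delta$, where $\delta\ge1$ is an integer. Then $(\sC,w+\sC)$ has a switch
with gain at least $\delta/(30\sqrt N)$.
\end{lemma}

\begin{proof}
Let $q\ge N$ be a power of $2$, so large that $N\le\delta q^{N-1}/(20\sqrt N)$. Let
$V\subset\bbF_2[t_1,\dots,t_N]$ be the space of polynomials of degree at most $q$ in each variable. Let
$V^-\subset V$ consist of those of degree less than $q$ in each variable, and $V_i\subset V$ of those
which do not involve $t_i$. With the multilinear polynomial
\[
 F(t)=\sum_{y\in w+\sC}\ \prod_{i=1}^N(1+t_i+y_i)
\]
we define a program by
\[
 W=F\,V^-,\qquad U_{i,b}=(t_i^q+b)\,V_i .
\]
Its share size is $(q+1)^{N-1}\le3q^{N-1}$.

\emph{The codimension of $W_z$.} Fix $z$ and put $u_i=t_i+z_i$. As $q$ is a power of $2$, we have
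$t_i^q+z_i=u_i^q$. Consider the algebra
\[
 R=\bbF_2[u_1,\dots,u_N]/(u_1^q,\dots,u_N^q).
\]
The reduction map $V\to R$ is a tensor product of $N$ surjections, and the kernel of the $i$-th is
spanned by $t_i^q+z_i$. So the kernel of $V\to R$ is $\sum_iU_{i,z_i}$. Moreover $V^-$ maps onto $R$.
Hence $V/W_z\cong R/FR$. In the new variables,
\begin{equation}\label{eq:local}
 F=\sum_{y\in z+w+\sC}\ \prod_{i:\,y_i=1}u_i\prod_{i:\,y_i=0}(1+u_i),
\end{equation}
which depends only on the coset $z+\sC$.

If $z\in w+\sC$, then \eqref{eq:local} has constant term $1$. It is a unit of $R$, and $W_z=V$.

If $z\in\sC$, then $W_z$ has a codimension $\nu$ which is independent of $z$, and all monomials in
\eqref{eq:local} have degree at least $\delta$. For real $\theta$, let $R_{\ge\theta}$ be the span of the
monomials $u^a$, $a\in\{0,\dots,q-1\}^N$, with $|a|=\sum_ia_i\ge\theta$. Multiplication by $F$ maps
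$R_{\ge\theta}$ into $R_{\ge\theta+\delta}$. Its kernel in $R$ has dimension $\nu$, so
\[
 \nu\ \ge\ \#\{a:\ \theta\le|a|<\theta+\delta\}\qquad\text{for every }\theta .
\]
For uniformly random $a$, the variance of $|a|$ is at most $Nq^2/12$. By Chebyshev's inequality, $|a|$
lies with probability at least $11/12$ in an open interval of length $2q\sqrt N$. Since $\delta\le N\le q$,
this interval is covered by at most $3q\sqrt N/\delta$ half-open intervals of length $\delta$. Therefore
\[
 \nu\ \ge\ \frac{\delta\,q^{N-1}}{4\sqrt N}.
\]

\emph{The target spaces.} There is a subspace $T\subset V$ of dimension $g=\nu-N$ with $T\cap W_z=0$
for all $z\in\sC$. Indeed, suppose that $T$ has this property and $\dim T<\nu-N$. Then each of the at
most $2^N$ spaces $T+W_z$ has codimension larger than $N$. They do not cover $V$, and $T$ can be enlarged
by a vector outside all of them.

Now take the direct sum of the program and a second copy which has the shares $U_{i,b+w_i}$ in place
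of $U_{i,b}$. Put $T_1=T\oplus0$ and $T_0=0\oplus T$. The space spanned on input $z$ is
$W_z\oplus W_{z+w}$. For $z\in\sC$ it equals $W_z\oplus V$ and meets $T\oplus T$ in $T_0$. For
$z\in w+\sC$ it equals $V\oplus W_{z+w}$ and meets $T\oplus T$ in $T_1$. In both cases its codimension
is $\nu$. We have obtained a switch with share size at most $6q^{N-1}$ and width
$g\ge\delta q^{N-1}/(5\sqrt N)$.
\end{proof}

\subsection{Quantum codes with switches in both bases}

\begin{definition}
A \emph{two-basis code} of length $N$ is an isometry $E:\bbC^2\to(\bbC^2)^{\otimes N}$ together with
sets $\cZ^x_b\subset\bbF_2^N$ such that $\cZ^x_0$ and $\cZ^x_1$ are disjoint and of equal size, and
\begin{equation}\label{eq:twobasis}
 E\,\sH^x\ket b=(\sH^x)^{\otimes N}\ket{\cZ^x_b}\qquad(x,b\in\{0,1\}).
\end{equation}
A \emph{switch in basis $x$} is a switch for $(\cZ^x_0,\cZ^x_1)$.
\end{definition}

Linear codes $\sC\subset\sC'$ with $\dim\sC'/\sC=1$ give the two-basis code \cite{calderbank96,steane96}
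\begin{equation}\label{eq:css}
 \cZ^0_0=\sC,\qquad\cZ^0_1=\sC'\setminus\sC,\qquad
 \cZ^1_0=\sC'^\perp,\qquad\cZ^1_1=\sC^\perp\setminus\sC'^\perp .
\end{equation}
The \emph{conjugate} $\sH^{\otimes N}E\,\sH$ of a two-basis code is a two-basis code with the bases
exchanged. If each qubit of an outer code is encoded by an inner code, the result is a two-basis code.
Its sets are the unions of the inner sets $\cZ^x_\beta$ over all $\beta$ in the corresponding outer set.

\begin{lemma}\label{lemma:shor}
For each $g$ there is a two-basis code of length $4g^2$ with $(1,g)$-switches in both bases.
\end{lemma}

\begin{proof}
We use the Shor code \cite{shor95}. Let $\sC'$ be the set of binary $2g\times2g$ arrays with constant
rows, and $\sC$ the subset with an even number of nonzero rows. On $\cZ^0_b$ every column has parity $b$,
and on $\cZ^1_b$ every row has parity $b$. Apply Lemma \ref{lemma:pencil} to the diagonal matrix of the
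$2g$ column parities, or row parities, with $1$ added to the first $g$ entries. Each bit occurs in
exactly one entry.
\end{proof}

\begin{lemma}\label{lemma:rs}
For each $Q=2^\ell\ge4$ there is a two-basis code of length $\ell Q$ which has a switch of gain
$\Gamma_0\ge\frac1{60}\sqrt{Q/\ell}$ in basis $0$ and a switch of gain $\Gamma_1=Q/8$ in basis $1$.
\end{lemma}

\begin{proof}
Choose an $\bbF_2$-basis of $\bbF_Q$ and its dual basis with respect to the trace. Use the first to identify
words $z\in\bbF_2^{\ell Q}$ read in basis $0$ with vectors $(z_t)_{t\in\bbF_Q}$ over $\bbF_Q$, and the second
for words $\xi$ read in basis $1$. The binary inner product is then $\mathrm{Tr}\sum_tz_t\xi_t$.

Let $r=Q/4$ and let $\sC'$ consist of the evaluation vectors of the polynomials over $\bbF_Q$ of degree
at most $2r-2$. Since $\sC'$ is $\bbF_Q$-linear, $\sC'^\perp$ is the set of $\xi$ whose Hankel matrix
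\[
 \Theta(\xi)=\Bigl(\sum_{t\in\bbF_Q}\xi_t\,t^{a+a'}\Bigr)_{0\le a,a'<r}
\]
vanishes. Let $\phi$ be the indicator vector of $r$ elements of $\bbF_Q$. Then $\Theta(\phi)$ is the
product of an invertible Vandermonde matrix and its transpose. In particular $\phi\notin\sC'^\perp$.
Put $\sC=\{z\in\sC':z\cdot\phi=0\}$ and take the code \eqref{eq:css}. We have $\cZ^1_b=b\phi+\sC'^\perp$.

On $\cZ^1_b$ the matrix $\Theta'(\xi)=\Theta(\phi)^{-1}\Theta(\xi)$ equals $b$ times the identity on
$\bbF_Q^r\cong\bbF_2^{\ell r}$. The coefficient of each bit of $\xi$ has rank $1$ over $\bbF_Q$, hence rank
$\ell$ over $\bbF_2$. Lemma \ref{lemma:pencil}, applied to $(\one+\Theta'(\xi))\oplus\Theta'(\xi)$, gives a
$(2\ell,\ell r)$-switch in basis $1$.

A nonzero word of $\sC'$ has more than $Q/2$ nonzero symbols, hence binary weight more than $Q/2$.
Lemma \ref{lemma:multiplicity} with $\delta=Q/2$ and $N=\ell Q$ gives the switch in basis $0$.
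\end{proof}

\begin{remark}
The product of the two gains is about the power $3/2$ of the length. Lemma \ref{lemma:pencil} alone
cannot achieve this. Suppose that it applies to a code \eqref{eq:css} in both bases, with maps $M_i$ and
$M_i'$. Each matrix entry of $(M_i)_{i\in[N]}$ is then a word of $\sC^\perp$, and each entry of
$(M_i')_{i\in[N]}$ is a word of $\sC'$. The inner product of two such words is the product of their
logical values, so $\sum_{i=1}^NM_i\otimes M_i'=\one\otimes\one$. Comparing ranks shows that the product of
the gains is at most $N/4$.
\end{remark}

The share size in Lemma \ref{lemma:multiplicity} is very large. Concatenation turns it into a constant
factor in the length.

\begin{proposition}\label{prop:codes}
Let $0<\gamma<3/4$. For each sufficiently large $n$ there is a two-basis code of length at most $n$
which has $(1,g)$-switches in both bases with $g\ge n^\gamma$.
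\end{proposition}

\begin{proof}
Fix $\gamma<\gamma'<3/4$. Choose $Q$ so large that the code of Lemma \ref{lemma:rs} satisfies
\[
 \Gamma_0\ge2,\qquad\Gamma_1\ge2,\qquad\Gamma_0\Gamma_1/4\ge(\ell Q)^{2\gamma'} .
\]
Let $S_0,S_1$ be the share sizes of its two switches. Use it as the outer code over an inner code that
has a $(1,g_x)$-switch in basis $x$, where $g_x\ge\max(S_0,S_1)$. The direct sum of
$\lfloor g_x/S_x\rfloor$ copies of the outer switch has share size at most $g_x$ and width at least
$g_x\Gamma_x/2$. By Lemma \ref{lemma:substitution}, the concatenated code has a switch in basis $x$ with
share size $1$ and width at least $g_x\Gamma_x/2\ge g_x$.

Repeat the step with the conjugate outer code. The two steps together multiply the length by
$(\ell Q)^2$ and each of the two widths by at least $\Gamma_0\Gamma_1/4$. Start from the code of
Lemma \ref{lemma:shor} with $g=\max(S_0,S_1)$, of length $N_0$ say. After $r$ double steps the length is
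$N_0(\ell Q)^{2r}$ and both widths are at least $(\ell Q)^{2r\gamma'}$. For the largest $r$ which gives
length at most $n$, the widths are at least $(n/(N_0\ell^2Q^2))^{\gamma'}$. This exceeds $n^\gamma$ for
large $n$.
\end{proof}

\subsection{Cyclically ordered measurements}

The last ingredient is a version of the result of \cite{zohren08,zohren10} for measurements in
our two bases. It is proved in Appendix \ref{app:ordering}.

\begin{proposition}\label{prop:ordering}
For each $\eta>0$ there are integers $k,L$, a unit vector $\varphi$ on two blocks of $k$ qubits,
numbered $0$ and $1$, and functions $f_s:\{0,1\}^k\to\{0,\dots,L-1\}$, $s\in\bbZ_4$, with the following
property for every $s$. If the qubits of block $j(s)$ are measured in basis $x(s)$ with outcome $\beta$,
and those of block $j(s+1)$ in basis $x(s+1)$ with outcome $\beta'$, then
\[
 \Pr\bigl(f_s(\beta)>f_{s+1}(\beta')\bigr)\ \ge\ 1-\eta .
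\]
\end{proposition}

\section{Proofs}\label{sect:proofs}

We use the symbols $\Pi^s_y$, $J_s$, $\Delta_s$ and $\sigma_a$ also for their tensor products over
several channel uses, and we omit the register $\ket s\!\bra s$. The receiver first reads this register,
so decoders may depend on $s$. If $B$'s input is $\rho$ and $A$ sends $a\in\cA^n$, the output is
\[
 \omega_{s,a}=\sigma_aJ_s\Delta_{s+1}(\rho)J_s^\dagger\sigma_a .
\]
Let $p_s(y)=\tr\rho\,\Pi^s_y$. Averaging over Pauli operators depolarizes $\cH_B^{\otimes n}$, and
$\Delta_{s+1}$ does not change $p_s$. Hence
\begin{equation}\label{eq:average}
 \bar\omega_s:=|\cA|^{-n}\sum_{a\in\cA^n}\omega_{s,a}=\sum_{y\in\cY^n}p_s(y)\ket y\!\bra y\otimes2^{-10n}\one .
\end{equation}

\subsection{Codes outside the capacity region}\label{subsect:inner}

We first construct $B$'s input for the point $(10,0)$.

\begin{proposition}\label{prop:input}
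Let $\eta>0$ and $0<\gamma<3/4$, and take $k,L,f_s$ from Proposition \ref{prop:ordering}. For each
sufficiently large $n$, with $d=\lceil n^\gamma\rceil$, there are a unit vector
$\psi\in\cH_B^{\otimes n}$, an integer $h$ and, for each $s$, pairwise disjoint sets
$\cY_s(\beta)\subset\cY^n$, $\beta\in\{0,1\}^k$, with the following properties.
\begin{enumerate}
\item $|\cY_s(\beta)|=2^{h+df_s(\beta)}$. The distribution $p_s(y)=\|\Pi^s_y\psi\|^2$ is constant on each of
these sets and vanishes outside their union.
\item With probability at least $1-\eta$, the outcomes of measurements $s$ and $s+1$ on $\psi$ lie in
sets $\cY_s(\beta)$ and $\cY_{s+1}(\beta')$ with $f_s(\beta)>f_{s+1}(\beta')$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:codes} with an exponent between $\gamma$ and $3/4$. For large $n$ we obtain a
two-basis code $E$ of length $N\le n/(4k)$ with $(1,g)$-switches in both bases, where $g\ge2^kLd$.

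\emph{Control qubits.} Encode each of the $2k$ qubits of $\varphi$ by $E$, and place encoded block $j$ on
the qubits $K_j$ of the first $kN$ channel uses. By \eqref{eq:twobasis}, the control word $z$ read there by
measurement $s$ lies in exactly one set $\cZ^{x(s)}_\beta$, and given $\beta$ it is uniform on this set. The
size of the set does not depend on $\beta$. The labels $(\beta,\beta')$ found by measurements $s$ and
$s+1$ have the joint distribution in Proposition \ref{prop:ordering}.

\emph{Data qubits.} Fix $s$. Take spaces $V_\alpha$ of dimension $d(L-f_s(\alpha))$, $\alpha\in\{0,1\}^k$,
and define a program on $k$ bits by
\[
 V=\bigoplus_\alpha V_\alpha,\qquad W=0,\qquad U_{i,b}=\bigoplus_{\alpha:\,\alpha_i\ne b}V_\alpha .
\]
Its share size is at most $2^kLd\le g$, and $W_\beta=\bigoplus_{\alpha\ne\beta}V_\alpha$ has dimension
$df_s(\beta)$ plus a constant. Lemma \ref{lemma:substitution}, applied with the switch in basis $x(s)$,
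gives a program on $kN$ bits with shares $\hat U_{i,b}=\bbF_2u_{i,b}$ such that
\begin{equation}\label{eq:dimension}
 \dim\hat W_z-\dim\hat W=df_s(\beta)+\kappa_s\qquad(z\in\cZ^{x(s)}_\beta)
\end{equation}
for some constant $\kappa_s$. Prepare the qubits $D_{s,0},D_{s,1}$ of the first $kN$ uses in the uniform
superposition over the linear code
\[
 \bigl\{(\lambda(u_{i,b}))_{i,b}:\ \lambda\text{ is a linear functional on }\hat V\text{ vanishing on }\hat W\bigr\}.
\]
We do this for each $s$, in tensor product with the control qubits.

Given the control word $z$, measurement $s$ reads the bits $(\lambda(u_{i,z_i}))_i$ for a uniformly random
such $\lambda$. They are uniform on a subspace whose dimension is the left side of \eqref{eq:dimension}.
So, given $\beta$, the outcome on the first $kN$ uses is uniform on a set of size
$2^{h_s+df_s(\beta)}$, where $h_s$ is an integer. As this size lies between $1$ and $4^{kN}$, we have
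$-dL\le h_s\le2kN$.

\emph{The remaining uses.} Put $h^*=\max_sh_s$. For large $n$ we have $h^*-h_s\le n/2+dL\le n-kN$. In the
last $n-kN$ uses prepare all control qubits in $(\ket0+i\ket1)/\sqrt2$, which gives a uniform bit in either
basis. For each $s$, prepare $D_{s,0}$ and $D_{s,1}$ in $\sH\ket0$ in $h^*-h_s$ of these uses, and in
$\ket0$ in the others. On this part, the outcome of measurement $s$ is uniform on a set of size
$2^{n-kN+h^*-h_s}$. Both claims follow with $h=h^*+n-kN$.
\end{proof}

\begin{proposition}\label{prop:excess}
Let $\epsilon>0$ and $0<\gamma<3/4$. For each sufficiently large $n$ there is an $(n,M_1,1)$-ET code with
$\log M_1\ge10n+n^\gamma$ and $\min_{s,m}P(\cC,\cM_s^{\otimes n},m)\ge1-\epsilon$.
\end{proposition}

\begin{proof}
Let $B$ send the vector $\psi$ of Proposition \ref{prop:input}, for $\eta=\epsilon/18$ and an exponent
$\gamma'\in(\gamma,3/4)$. Fix $s$. For $\beta\in\{0,1\}^k$ and $y'\in\cY^n$ put
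\[
 \psi_{\beta,y'}=J_s\sum_{y\in\cY_s(\beta)}\Pi^s_y\,\Pi^{s+1}_{y'}\psi,\qquad
 \psi_{y'}=\sum_\beta\psi_{\beta,y'}=J_s\Pi^{s+1}_{y'}\psi .
\]
The vectors $\psi_{\beta,y'}$ are pairwise orthogonal, because the two measurements commute. Without
modulation the output is $\omega_{s,0}=\sum_{y'}\ket{\psi_{y'}}\!\bra{\psi_{y'}}$.

Call $(\beta,y')$ \emph{good} if $y'\in\cY_{s+1}(\beta')$ for some $\beta'$ with
$f_{s+1}(\beta')<f_s(\beta)$. Let $T_s$ be the projection onto the span of the $\psi_{\beta,y'}$ with
$(\beta,y')$ good. By the second claim of Proposition \ref{prop:input},
\begin{equation}\label{eq:typeone}
 \tr T_s\omega_{s,0}=\sum_{(\beta,y')\text{ good}}\|\psi_{\beta,y'}\|^2\ \ge\ 1-\eta .
\end{equation}
The first register of $\psi_{\beta,y'}$ is supported on $\cY_s(\beta)$, where $p_s\le2^{-h-df_s(\beta)}$.
By \eqref{eq:average}, the expectation of $\bar\omega_s$ in a unit vector proportional to
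$\psi_{\beta,y'}$ is at most $2^{-10n-h-df_s(\beta)}$. For given $\beta$, there are at most
$2^k\,2^{h+d(f_s(\beta)-1)}$ good pairs. Summing over $\beta$ gives
\begin{equation}\label{eq:typetwo}
 \tr T_s\bar\omega_s\ \le\ 2^{2k-d-10n}.
\end{equation}

Let $M_1=\lceil2^{10n+n^\gamma}\rceil$, and draw $2M_1$ codewords independently and uniformly from $\cA^n$.
For each $s$ apply Lemma \ref{lemma:packing} with the tests $\sigma_aT_s\sigma_a$. Since $\bar\omega_s$
commutes with all $\sigma_a$, the bounds \eqref{eq:typeone} and \eqref{eq:typetwo} show that the expected
error of each message, summed over $s$, is at most
\[
 8\eta+32M_1\,2^{2k-d-10n}.
\]
As $d\ge n^{\gamma'}$, this is at most $9\eta$ for large $n$. Fix a codebook for which the average over the
messages is at most $9\eta$, and keep the better half of the messages. Each of them has error at most
$18\eta=\epsilon$ in every channel state.
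\end{proof}

To move along the boundary of the region, we need codes which come close to its other corner $(2,8)$.

\begin{proposition}\label{prop:corner}
For each $\epsilon>0$ there is an integer $c$ such that for all $n\ge c$ there is an
$(n,2^{2n-c},2^{8n-c})$-ET code with $\min_{s,m}P(\cC,\cM_s^{\otimes n},m)\ge1-\epsilon$.
\end{proposition}

\begin{proof}
Let $B$ encode isometrically into a Haar random subspace of dimension $2^{8n-c}$. Let $1-\zeta_s$ be the
entanglement fidelity of this subspace for the channel $\Delta_{s+1}$ under the best recovery. This
channel has $4^n$ Kraus operators and fixes $\pi$, so Lemma \ref{lemma:klesse} gives
$\bbE\zeta_s\le2^{-c/2}$.

Independently, draw $2^{2n-c+1}$ uniform codewords $a_m\in\cA^n$. For the input $\rho=\pi$, the projection
$T_s=J_sJ_s^\dagger$ satisfies $\tr T_s\omega_{s,0}=1$ and, by \eqref{eq:average},
$\tr T_s\bar\omega_s=4^{-n}$. Let $(\Lambda_{s,m})_m$ be the measurement of Lemma \ref{lemma:packing} for the
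tests $\sigma_aT_s\sigma_a$. It does not depend on $B$'s subspace. Let $e_{s,m}$ be its error probability on
the message $m$ when $B$ encodes one half of $\Phi$. The error is affine in $B$'s input, whose mean is $\pi$.
Hence $\bbE e_{s,m}\le8\cdot2^{-c}$.

The receiver applies the instrument with Kraus operators $\Lambda_{s,m}^{1/2}$. On outcome $m$ it undoes
$\sigma_{a_m}$ and $J_s$, and applies the recovery for $\Delta_{s+1}$. By Lemma \ref{lemma:gentle},
\[
 1-P(\cC,\cM_s^{\otimes n},m)\ \le\ \zeta_s+3\sqrt{e_{s,m}} .
\]
The expectation of the sum over $s$ is at most $40\cdot2^{-c/2}$, which is at most $\epsilon/2$ for large $c$.
Fix a realization in which the average over $m$ obeys this bound, and keep the better half of the messages.
\end{proof}

\begin{proof}[Proof of the second claim of Theorem \ref{theorem:main}]
Take $c$ from Proposition \ref{prop:corner} for the error $\epsilon/2$, and fix $\gamma'\in(\gamma,3/4)$. Put
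\[
 n_2=\Bigl\lceil\frac{nR_2+n^\gamma+c}{8}\Bigr\rceil,\qquad n_1=n-n_2 .
\]
Then $n_2\to\infty$, and $n_1$ grows linearly because $R_2<8$. Use the code of
Proposition \ref{prop:corner} on $n_2$ letters. On the other $n_1$ letters use the code of
Proposition \ref{prop:excess} with exponent $\gamma'$ and error $\epsilon/2$. The performances multiply,
so the product code has performance at least $1-\epsilon$ for all $s$ and all messages. Its sizes satisfy
$\log M_2=8n_2-c\ge nR_2+n^\gamma$ and
\[
 \log M_1\ \ge\ 10n_1+n_1^{\gamma'}+2n_2-c\ \ge\ nR_1+n_1^{\gamma'}-n^\gamma-2c-8 .
\]
The right side exceeds $nR_1+n^\gamma$ for large $n$.
\end{proof}

\subsection{Outer bounds}\label{subsect:outer}

\begin{proof}[Proof of the first claim of Theorem \ref{theorem:main}]
Propositions \ref{prop:excess} and \ref{prop:corner} show that $(10,0)$ and $(2,8)$ belong to $CQ(\fM)$.
Since the region is convex and rates may be lowered, it contains the stated polygon.

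For the converse, fix $l,p,V,\Psi$ in Fact \ref{fact:region}. Let $\rho$ be the marginal of $\Psi$ on the
channel input and let $H_s$ be the entropy of $p_s$. The channel measures $A$'s input, and we write
$X'$ for the resulting word in $\cA^l$. Given $X$ and $X'$, the state of $BC$ is an isometric image of
$(\id\otimes\Delta_{s+1})(\Psi)$, whose nonzero eigenvalues are the nonzero values of $p_{s+1}$. By concavity,
\[
 S(BC|X)\ \ge\ S(BC|XX')\ =\ H_{s+1}.
\]
The output registers $\bbC^\cY$ together have entropy $H_s$, so $S(C)\le H_s+10l$ by subadditivity. Hence
\[
 I(X;C)+I_c(B\rangle CX)=S(C)-S(BC|X)\ \le\ 10l+H_s-H_{s+1}.
\]
Averaging over $s\in\bbZ_4$ gives $R_1+R_2\le10$. Moreover, by convexity of the coherent information,
\[
 I_c(B\rangle CX)\ \le\ I_c(B\rangle CXX')=S(\Delta_{s+1}(\rho))-H_{s+1}\ \le\ 8l,
\]
because each block of the pinching has dimension $2^{8l}$. So $R_2\le8$.
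\end{proof}

\begin{proof}[Proof of the third claim of Theorem \ref{theorem:main}]
Define $\eta>0$ by $4\sqrt\eta=(1-4\epsilon)/2$. First let $B$'s input be a pure product state. Choose $s$
with $H_s\le H_{s+1}$, where again $H_s$ is the entropy of $p_s$. Both $p_s$ and $p_{s+1}$ are product
distributions over a four-letter alphabet. By Chebyshev's inequality there is a constant $c_0$, depending
only on $\eta$, such that the sets
\[
 \{y:\ p_s(y)\ge2^{-H_s-c_0\sqrt n}\},\qquad\{y':\ p_{s+1}(y')\le2^{-H_{s+1}+c_0\sqrt n}\}
\]
have probability at least $1-\eta$ under $p_s$ and $p_{s+1}$, respectively.

Let $\Pi$ be the projection on the output space which restricts the registers $\bbC^\cY$ to the first set.
Then $\tr\Pi\le2^{10n+H_s+c_0\sqrt n}$, and $\tr\Pi\omega_{s,a}\ge1-\eta$ for every $a$. The nonzero
eigenvalues of $\omega_{s,a}$ are the nonzero values of $p_{s+1}$, so those above
$2^{-H_{s+1}+c_0\sqrt n}$ add up to at most $\eta$. With Lemma \ref{lemma:gentle} we get, for
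$0\le\Lambda\le\one$,
\[
 \tr\Lambda\omega_{s,a}\ \le\ \tr\Lambda\Pi\omega_{s,a}\Pi+3\sqrt\eta\ \le\
 2^{-H_{s+1}+c_0\sqrt n}\tr\Lambda\Pi+4\sqrt\eta .
\]
The bound extends to mixtures over $a$. Apply it to the decoding operators, which sum to $\one$.
The average success probability in channel state $s$ is then at most
$2^{10n+2c_0\sqrt n}/M_1+4\sqrt\eta$. Consequently
\[
 \sum_{s\in\bbZ_4}P(\cC,\cM_s^{\otimes n})\ \le\ 3+\frac{2^{10n+2c_0\sqrt n}}{M_1}+4\sqrt\eta .
\]
The left side is affine in $B$'s input, so this inequality also holds for mixtures of product states. By
assumption the left side is at least $4-4\epsilon$. Thus $M_1\le\frac2{1-4\epsilon}\,2^{10n+2c_0\sqrt n}$.
\end{proof}

\section{Conclusion and Discussion}

We have given a compound QMAC with four states for which codes of arbitrarily small fixed error exceed the
capacity region by $n^\gamma$, for every $\gamma<3/4$ and in both rates at once. The region is a polygon
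with a single-letter description, and the receiver knows the channel state. The effect therefore comes
neither from regularization nor from the cost of estimating the channel. It arises because the quantities
that decide success in different channel states need not have a joint distribution.

The main open question is whether a finite-dimensional compound channel with finitely many states can
have a linear excess at every positive error. Our construction does not reach this, and for the channel
\eqref{eq:channel} we have no sublinear upper bound for general codes. The exponent $3/4$ is the mean of
the exponents $1$ and $1/2$ of the two gains in Lemma \ref{lemma:rs}. If the factor $\sqrt N$ in
Lemma \ref{lemma:multiplicity} could be replaced by $N^{\alpha}$, at any share size, the same proof would give
every exponent below $1-\alpha/2$. Whether some $\alpha<1/2$ is possible is a question about subspace
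arrangements over $\bbF_2$.

\appendix

\section{Auxiliary results}\label{app:auxiliary}

\begin{lemma}[Hayashi--Nagaoka \cite{hayashi03}]\label{lemma:packing}
Let $\omega_a$ be states and $0\le T_a\le\one$ operators indexed by a finite set, let $a$ be uniform on
this set, and put $\bar\omega=\bbE\omega_a$. Draw $a_1,\dots,a_M$ independently and uniformly. There is a
measurement $(\Lambda_m)_{m\in[M]}$, depending only on $T_{a_1},\dots,T_{a_M}$, such that for each $m$
\[
 \bbE\tr(\one-\Lambda_m)\omega_{a_m}\ \le\ 2\,\bbE\tr(\one-T_a)\omega_a+4M\,\bbE\tr T_a\bar\omega .
\]
\end{lemma}

\begin{lemma}[Klesse \cite{klesse07}; see also {\cite[Theorem III.1]{bjelakovic08}}]\label{lemma:klesse}
Let $\cN\in\cC(\cH,\cK)$ have $r$ Kraus operators. For a Haar random subspace of $\cH$ of dimension $M$, the
entanglement fidelity of its maximally mixed state under $\cN$, maximized over recovery channels, has
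expectation at least $1-\sqrt{Mr}\,\|\cN(\pi)\|_2$.
\end{lemma}

\begin{lemma}[Gentle measurement \cite{winter99}]\label{lemma:gentle}
For a state $\rho$ and $0\le\Lambda\le\one$ we have
$\|\Lambda^{1/2}\rho\Lambda^{1/2}-\rho\|_1\le3\sqrt{1-\tr\Lambda\rho}$.
\end{lemma}

\section{Proof of Proposition \ref{prop:ordering}}\label{app:ordering}

For $s=0,2$ the two blocks are measured in the same basis and $j(s)=0$. For $s=1,3$ they are measured in
different bases and $j(s)=1$. So block $0$ should report the larger value when the bases agree, and block
$1$ when they differ. We first find suitable distributions of two angles. We then realize them by
position and momentum measurements, and finally pass to qubits.

\paragraph{Two angles.}
Put $\alpha=\eta/2$, where we may assume $\eta<1$. For $1/2\le\varrho<1$ and $w=e^{2i\theta}$ let
\[
 G(\theta)=e^{i(\theta-\pi/4)}(1-\varrho w)^{-1/2}.
\]
The Fourier series of $G$ contains only positive odd frequencies. Hence
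\begin{equation}\label{eq:fourier}
 g_0:=\operatorname{Re}G=\sum_{l\text{ odd}}c_le^{il\theta},\qquad
 g_1:=i\operatorname{Im}G=\sum_{l\text{ odd}}\sgn(l)\,c_le^{il\theta}.
\end{equation}
From $G^2=-i(w-\varrho)/|w-\varrho|^2$ we get
\[
 |g_0(\theta)|^2=|g_1(-\theta)|^2=\frac{|w-\varrho|+\sin2\theta}{2|w-\varrho|^2},\qquad
 |w-\varrho|^2=(1-\varrho)^2+2\varrho(1-\cos2\theta).
\]
The function $|g_0|^2$ has period $\pi$, and its integral over a period is
$\frac12\int|w-\varrho|^{-1}d\theta$, which tends to infinity as $\varrho\to1$. On $[\alpha,\pi/2]$ it stays
bounded. On $[-\pi/2,0]$ the numerator is at most
$|\cos2\theta-\varrho|\le(1-\varrho)+(1-\cos2\theta)$. The first term contributes at most a multiple of the
Poisson kernel and the second a bounded function, so the integral over $[-\pi/2,0]$ also stays bounded.

For $\varrho$ close to $1$, therefore, more than a fraction $1-\alpha$ of the mass of $|g_0|^2$ lies in
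$(0,\alpha)$ modulo $\pi$, and the same holds for $|g_1|^2$ and $(-\alpha,0)$. This remains true if we truncate
the series \eqref{eq:fourier} at a large frequency. We do so, and normalize by $\sum_l|c_l|^2=1$.

Consider the probability densities $\mu_x(\theta_0,\theta_1)=\pi^{-2}|g_x(\theta_0-\theta_1)|^2$ on
$[0,\pi)^2$. Each angle is uniformly distributed. So $\theta_0>\theta_1$ has probability more than
$1-\alpha-\alpha/\pi$ under $\mu_0$, and the same holds for $\theta_1>\theta_0$ under $\mu_1$. Put
$[\theta]=\lfloor L\theta/\pi\rfloor$. For large $L$,
\begin{equation}\label{eq:angles}
 \mu_0\bigl([\theta_0]>[\theta_1]\bigr)>1-\eta,\qquad\mu_1\bigl([\theta_1]>[\theta_0]\bigr)>1-\eta .
\end{equation}

\paragraph{Position and momentum.}
Let $\cF$ be the unitary Fourier transform on $L^2(\bbR^2)$, and use polar coordinates $(r,\theta)$. With
$\chi_l(r)=r^{|l|}e^{-r^2/2}$, the function $\chi_l(r)e^{il\theta}$ is an eigenfunction of $\cF$ with eigenvalue
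$(-i)^{|l|}$. The unitary dilations $(D_\lambda f)(v)=e^\lambda f(e^\lambda v)$ satisfy
$\cF D_\lambda=D_{-\lambda}\cF$. Integrating over $\lambda\in[-\Omega,\Omega]$ and rescaling, we see that
\[
 e_l(r,\theta)=\frac{e^{il\theta}}{r\sqrt{4\pi\Omega}}\cdot
 \frac{\int_{re^{-\Omega}}^{re^{\Omega}}\chi_l(v)\,dv}{\int_0^\infty\chi_l(v)\,dv}
\]
is an eigenfunction with the same eigenvalue. As a function of $\ln r$, the second factor differs from the
indicator of $[-\Omega,\Omega]$ by a function whose $L^2$ norm is bounded uniformly in $\Omega$. Hence, as
$\Omega\to\infty$, the distance between $e_l$ and the unit vector
\[
 \frac{e^{il\theta}}{r\sqrt{4\pi\Omega}}\ \one_{\{|\ln r|\le\Omega\}}
\]
tends to zero. The radial part of this vector does not depend on $l$.

Let $\Xi$ be the normalization of the finite sum $\sum_lc_l\,e_l\otimes e_{-l}$. On each factor, measure
either the position and report its polar angle, or the momentum and report its polar angle minus $\pi/2$.
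Angles are reported modulo $\pi$. Compared with the first choice, the second multiplies $e_l$ by
$(-i)^{|l|}i^l$, which is $\sgn(l)$ for odd $l$. By \eqref{eq:fourier}, the distribution of the two reported
angles therefore tends in total variation to $\mu_0$ if the two choices agree, and to $\mu_1$ if they
differ. For large $\Omega$, the corresponding strict inequality in \eqref{eq:angles} holds for each of the
four pairs of choices. This persists if $\Xi$ is replaced by a sufficiently close unit vector $\Xi'$ which is a finite
combination of products of Hermite functions of the four coordinates.

\paragraph{Qubits.}
We replace each of the four coordinates by $K$ qubits, as in \cite{holstein40}. With Pauli operators
$Z_i$ and $X_i$ on these qubits, put
\[
 q_K=(2K)^{-1/2}\sum_iZ_i,\qquad p_K=(2K)^{-1/2}\sum_iX_i,\qquad a_K=(q_K+ip_K)/\sqrt2 .
\]
The symmetric subspace has an orthonormal basis $\ket{\nu}_K$, $0\le\nu\le K$, consisting of the Dicke states
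for the $Y$ axis, on which
\[
 a_K\ket\nu_K=\sqrt{\nu\,(1-(\nu-1)/K)}\ \ket{\nu-1}_K .
\]
Let $\varphi_K$ be the unit vector obtained from $\Xi'$ by replacing the $\nu$-th Hermite function with
$\ket\nu_K$. Choose $q_K$ or $p_K$ for each coordinate. As $K\to\infty$, every joint moment of these four
commuting observables in $\varphi_K$ converges to the corresponding moment of positions or momenta in $\Xi'$.
The limit distribution has a density of the form polynomial times Gaussian, so it is determined by its
moments. Hence the distributions converge weakly. The events in \eqref{eq:angles} have boundaries of Lebesgue
measure zero in $\bbR^4$, so their probabilities converge, and they exceed $1-\eta$ for large $K$.

Take $\varphi=\varphi_K$ and $k=2K$. The values of $q_K$ and $p_K$ are functions of the outcomes of measuring
the qubits in basis $0$ and in basis $1$, respectively. Let $f_s$ be the rounded angle $[\theta]$ that block
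$j(s)$ reports in basis $x(s)$, with the value $0$ if the measured point is the origin. These data have the
required property. \qed

\end{document}
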